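\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\opA}{A'_{k,\eta}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\br}{\mathbf{r}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{An elementary proof of the $k^{1/3}$ bound on GMRES iterations for the Helmholtz $h$-BEM: the Dirichlet problem for smooth convex obstacles with positive curvature}
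\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider GMRES applied to Galerkin discretisations of the combined-field integral equation for the Helmholtz exterior Dirichlet problem in two and three dimensions. Galkowski, M\"uller, and Spence proved that $O(k^{1/3})$ iterations achieve any fixed tolerance at large wavenumber $k$. Their theorem assumes a convex obstacle with analytic, positively curved boundary, an $L^2$-stable basis, and a coupling parameter satisfying $\eta_0k\le\eta\lesssim k$. Their proof rests on a microlocal description of the layer operators at glancing, a coercivity theorem, and a refinement of Elman's estimate. We give a short proof that uses none of these results. The main new step obtains the bound $O(k^{-2/3})$ on the single-layer operator, with no logarithmic loss, from Rellich's identity with a constant vector field. The proof also shows that ``analytic'' can be weakened to $C^\infty$, and that $\eta_0=1$ is admissible for all these obstacles.

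\medskip
\noindent\textbf{Keywords:} Helmholtz equation, high frequency, boundary element method, GMRES, coercivity, Rellich identity

\medskip
\noindent\textbf{AMS Subject Classifications:} 35J05, 65F10, 65N38, 65R20
\end{abstract}

\section{Introduction}

The exterior Dirichlet problem for the Helmholtz equation $\Delta u+k^2u=0$, posed outside a bounded obstacle $\Omega\subset\R^d$ with $d=2$ or $3$, is commonly solved through the integral equation
\begin{equation}\label{eq:bie}
\opA v=f,\qquad \opA:=\tfrac12I+D'_k-\ri\eta S_k,
\end{equation}
on $\Gamma:=\partial\Omega$. Here $S_k$ and $D_k'$ are the single-layer and adjoint double-layer operators, and $\eta$ is a real coupling parameter. Our subject is the number of GMRES iterations needed to solve a Galerkin discretisation of \eqref{eq:bie} when $k$ is large.

We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of $k$, the meshwidth $h$, and the points and functions under consideration. We write $a\sim b$ if $a\lesssim b\lesssim a$. Throughout, $k\ge1$.

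\paragraph{Summary of the main result and its context.}
Galkowski, M\"uller, and Spence \cite[Theorem 1.16]{GMS} showed that $O(k^{1/3})$ iterations suffice for suitable $\eta\sim k$ when $\Omega$ is convex and $\Gamma$ is analytic with positive curvature. Their proof, the only one known to us, combines three substantial results.
\begin{enumerate}
\item The $L^2(\Gamma)$ bounds $\|S_k\|\lesssim k^{-2/3}$ and $\|D'_k\|\lesssim1$ of Galkowski \cite[Theorem 1.4]{Ga}; see also \cite{GaSp}. These are proved using intersecting Lagrangian distributions and a semiclassical Melrose--Taylor parametrix.
\item The coercivity theorem of Spence, Kamotski, and Smyshlyaev \cite{SKS}, which brings in the analyticity assumption and the constant $\eta_0$.
\item The refinement of Elman's estimate by Beckermann, Goreinov, and Tyrtyshnikov \cite{BGT}, which uses complex approximation theory on the numerical range.
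\end{enumerate}
We reprove the theorem in full, replacing each of these results by a direct argument. The only facts about the Helmholtz equation that we quote are the classical ones in \S\ref{sec:recap}. The paper \cite{GMS} also contains separate results on quasi-optimality, which we do not discuss.

\subsection{Formulation of the problem}

\subsubsection{Geometric assumptions}

\begin{assumption}[The obstacle]\label{ass:geom}
The set $\Omega\subset\R^d$, $d=2,3$, is bounded, open, and convex. Its boundary $\Gamma$ is $C^\infty$ and has strictly positive principal curvatures.
\end{assumption}

The outward unit normal $n$ then satisfies
\begin{equation}\label{eq:geom}
|n(x)-n(y)|\lesssim|x-y|,\qquad n(x)\cdot(x-y)\sim|x-y|^2\qquad(x,y\in\Gamma).
\end{equation}
Near the diagonal this is Taylor's theorem. Elsewhere it follows by compactness, since each tangent plane meets $\overline\Omega$ in one point only.

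\subsubsection{The integral operators and the Galerkin method}

Let $\Phi_k(z):=\frac{\ri}{4}H_0^{(1)}(k|z|)$ if $d=2$, and $\Phi_k(z):=\re^{\ri k|z|}/(4\pi|z|)$ if $d=3$. For $x\in\Gamma$,
\[
S_k\phi(x):=\int_\Gamma\Phi_k(x-y)\phi(y)\rd s(y),\qquad
D'_k\phi(x):=\int_\Gamma n(x)\cdot\nabla\Phi_k(x-y)\,\phi(y)\rd s(y).
\]
We denote the $L^2(\Gamma)$ inner product, linear in its first argument, by $(\cdot,\cdot)$. Both the associated norm and the operator norm are denoted by $\|\cdot\|$.

Given a space $\mathcal V_h\subset L^2(\Gamma)$ with basis $\phi_1,\dots,\phi_N$, the Galerkin system is $\bA\bv=\mathbf f$, where $\bA_{ij}:=(\opA\phi_j,\phi_i)$ and $\mathbf f_i:=(f,\phi_i)$. We need only the following property, which is Part (b) of \cite[Assumption 1.8]{GMS}.

\begin{assumption}[Stability of the basis]\label{ass:basis}
For $\bw\in\mathbb C^N$, the function $w_h:=\sum_j\bw_j\phi_j$ satisfies $\|w_h\|^2\sim h^{d-1}\|\bw\|_2^2$, where $\|\cdot\|_2$ is the Euclidean norm.
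\end{assumption}

The GMRES residuals $\br_m$ \cite{SaSc} are characterised by
\begin{equation}\label{eq:gmres}
\|\br_m\|_2=\min\big\{\|p(\bA)\br_0\|_2:\ p\text{ a polynomial},\ \deg p\le m,\ p(0)=1\big\}.
\end{equation}

\subsection{Statement of the main results and discussion}

\begin{theorem}[The iteration count]\label{thm:main}
Let Assumptions \ref{ass:geom} and \ref{ass:basis} hold, and let $k\le\eta\lesssim k$. There are constants $k_0$ and $C$, independent of $k$, $h$, $\eta$, $\varepsilon$, and $\br_0$, such that, for $k\ge k_0$ and $0<\varepsilon<1$,
\[
m\ge Ck^{1/3}\log(12/\varepsilon)\qquad\text{implies}\qquad\|\br_m\|_2\le\varepsilon\|\br_0\|_2.
\]
\end{theorem}

This contains \cite[Theorem 1.16]{GMS}, including the assertion there that $\eta_0=1$ for a ball. We deduce it from the next two theorems.

\begin{theorem}[Norm bounds]\label{thm:norm}
Under Assumption \ref{ass:geom}, $\|S_k\|\lesssim k^{-2/3}$ and $\|D'_k\|\lesssim k^{1/3}$.
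\end{theorem}

\begin{theorem}[Coercivity]\label{thm:coer}
Under Assumption \ref{ass:geom}, there are numbers $\alpha_k$, tending to $1/2$ as $k\to\infty$, such that
\[
\Re(\opA\phi,\phi)\ge\alpha_k\|\phi\|^2\qquad\text{for all }\eta\ge k\text{ and }\phi\in L^2(\Gamma).
\]
\end{theorem}

\begin{remark}[The idea behind Theorem \ref{thm:norm}]
Take two patches of $\Gamma$ that are small compared with their distance $\lambda$. On the block of $S_k$ joining them, the gradient acts almost as multiplication by $\ri ke$, where $e$ is the direction of the chord. The error is small relative to the norm of \emph{that same block}, so it can be absorbed without estimating any oscillatory integral. Since the chord crosses $\Gamma$ at an angle $\sim\lambda$, Rellich's identity with the constant field $e$ bounds the squared norm of the block by a multiple of $\|S_k\|/(k\lambda)$. For $\lambda\le k^{-1/3}$ we improve the angle by first lifting one patch slightly. Summing over the blocks gives $\|S_k\|\lesssim k^{-1}+k^{-1/3}\|S_k\|^{1/2}$.
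\end{remark}

\begin{remark}[Comparison to previous results and sources of the ideas]
(a) The bounds in Theorem \ref{thm:norm} are known \cite{Ga}; our contribution is the proof. The earlier approach through restriction estimates \cite{GaSm,HaTa} gives $\|S_k\|\lesssim k^{-2/3}\log k$, which would put a factor $\log k$ into Theorem \ref{thm:main}. The tools we combine are classical: Rellich's identity \cite{Re}, the Agmon--Hormander bound for superpositions of plane waves \cite{AgHo}, Schur multipliers, and the Whitney decomposition.

(b) The strategy for Theorem \ref{thm:coer} is due to \cite{SCGS,SKS}. One applies an identity of Morawetz \cite{Mo} to the single-layer potential on both sides of $\Gamma$; in \cite{SKS} the vector field is monotone and is normal to $\Gamma$. The use of the distance function to build such fields is also not new; see \cite{MRS,SKS}. Our simplification is to flatten the signed distance just inside $\Gamma$ and leave it unchanged in the whole exterior. The first choice avoids the singularities of the distance function, and with them the need for analyticity. The second gives $\eta_0=1$.

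(c) In place of \cite{BGT} we use the residual polynomial of Korpelevich's extragradient method \cite{Ko}. Its contraction property, reproved in Lemma \ref{lem:poly}, is standard in optimisation; see \cite{Ts} and \cite[Theorem 3.4]{WDJ}.
\end{remark}

\begin{remark}[How sharp are the intermediate results?]
The bound on $S_k$ is sharp, but that on $D'_k$ is not \cite[Theorem 1.4]{Ga}. Unlike \cite{GMS}, we give no rate for $\alpha_k\to1/2$. Neither refinement would change Theorem \ref{thm:main}.
\end{remark}

\begin{remark}[The indirect equation]
The operator $A_{k,\eta}$ of the indirect formulation is the transpose of $\opA$. It has the same norm, and $(A_{k,\eta}\phi,\phi)=(\opA\overline\phi,\overline\phi)$. Hence Theorem \ref{thm:main} holds for it too.
\end{remark}

\paragraph{Outline of the paper.}
Section \ref{sec:recap} lists the classical facts we use. Theorems \ref{thm:norm}, \ref{thm:coer}, and \ref{thm:main} are proved in \S\ref{sec:norm}, \S\ref{sec:coer}, and \S\ref{sec:main}, respectively.

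\section{Recap of classical facts about $\Phi_k$ and the single-layer potential}\label{sec:recap}

The following properties of $\Phi_k$ are immediate when $d=3$. When $d=2$ they are standard properties of Bessel functions \cite[\S\S10.7, 10.9, 10.17]{DLMF}. First,
\begin{equation}\label{eq:size}
|\Phi_k(z)|\lesssim k^{(d-3)/2}|z|^{(1-d)/2}\quad(z\neq0),\qquad|\nabla\Phi_k(z)|\lesssim|z|^{1-d}\quad(0<k|z|\lesssim1).
\end{equation}
Second,
\begin{equation}\label{eq:grad}
\nabla\Phi_k(z)=\ri k\,\mu(k|z|)\frac{z}{|z|}\Phi_k(z),
\end{equation}
where $\mu=\ri H_1^{(1)}/H_0^{(1)}$ if $d=2$ and $\mu(\zeta)=1+\ri/\zeta$ if $d=3$. For $\Re\zeta>0$ and $|\zeta|$ large, $\mu$ is holomorphic and $\mu(\zeta)=1+O(|\zeta|^{-1})$. Third, with $c_d>0$ depending only on $d$,
\begin{equation}\label{eq:plane}
\Im\Phi_k(z)=c_dk^{d-2}\int_{\Sph}\re^{\ri k\omega\cdot z}\rd\omega.
\end{equation}
Since $\Phi_k$ is even, \eqref{eq:plane} implies
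\begin{equation}\label{eq:ImS}
\Im(S_k\phi,\phi)=c_dk^{d-2}\|\widehat\phi\|_{L^2(\Sph)}^2\ge0,\qquad\widehat\phi(\omega):=\int_\Gamma\re^{-\ri k\omega\cdot y}\phi(y)\rd s(y).
\end{equation}

For $\phi\in C^\infty(\Gamma)$, the single-layer potential
\begin{equation}\label{eq:pot}
u(x):=\int_\Gamma\Phi_k(x-y)\phi(y)\rd s(y),\qquad x\in\R^d,
\end{equation}
solves the Helmholtz equation off $\Gamma$ and is $C^1$ up to $\Gamma$ from each side. Both $u$ and its tangential gradient $\nabla_\Gamma u$ are continuous across $\Gamma$. With $-$ and $+$ denoting interior and exterior traces,
\begin{equation}\label{eq:jump}
u|_\Gamma=S_k\phi,\qquad\partial_n^\mp u=(\pm\tfrac12I+D'_k)\phi.
\end{equation}
For fixed $k$, as $r=|x|\to\infty$, uniformly in $\widehat x:=x/r$,
\begin{equation}\label{eq:rad}
u=O(r^{(1-d)/2}),\qquad\nabla u=\ri k\widehat x\,u+o(r^{(1-d)/2}).
\end{equation}
See, e.g., \cite[Chapters 2 and 3]{CoKr}.

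\section{Proof of Theorem \ref{thm:norm} (the norm bounds)}\label{sec:norm}

We reduce the theorem to an estimate for one pair of patches. Below, $B(x,R)$ is the open ball with centre $x$ and radius $R$, and $1_X$ is multiplication by the indicator function of $X$.

\begin{lemma}[One block]\label{lem:block}
There is $\theta\in(0,1/2)$, depending only on $\Omega$, with the following property. Let $x_0,y_0\in\Gamma$ and $\lambda:=|x_0-y_0|$, and suppose that $k\lambda\ge\theta^{-2}$. Put $X:=\Gamma\cap B(x_0,\theta\lambda)$ and $Y:=\Gamma\cap B(y_0,\theta\lambda)$. Then
\[
\|1_XS_k1_Y\|+k^{-1}\|1_XD'_k1_Y\|\lesssim\|S_k\|^{1/2}\min\big\{(\lambda/k)^{1/4},(k\lambda)^{-1/2}\big\}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:norm} using Lemma \ref{lem:block}]
For $\ell\in2^{\mathbb Z}$, call two half-open dyadic cubes $Q,Q'\subset\R^d$ of side $\ell$ \emph{close} if their distance is at most $\ell/\theta^2$. Let $U_\ell$ be the union of $(Q\cap\Gamma)\times(Q'\cap\Gamma)$ over the close pairs. Then $U_\ell\subset U_{2\ell}$, and $U_\ell=\Gamma\times\Gamma$ for large $\ell$. If $\ell_0$ is the dyadic number in $[1/k,2/k)$, then $\Gamma\times\Gamma$ is the disjoint union of $U_{\ell_0}$ and the sets $U_{2\ell}\setminus U_\ell$, $\ell\ge\ell_0$. Split the kernels of $S_k$ and $D'_k$ accordingly.

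On $U_{\ell_0}$ we have $r:=|x-y|\lesssim1/k$. By \eqref{eq:geom}, \eqref{eq:size}, and the fact that $\Phi_k$ is radial, the two kernels are $O(k^{(d-3)/2}r^{(1-d)/2})$ and $O(r^{2-d})$ there. By Schur's test, both pieces have norm $O(1/k)$.

The set $U_{2\ell}\setminus U_\ell$ is a disjoint union of blocks $(Q\cap\Gamma)\times(Q'\cap\Gamma)$, where $Q,Q'$ have side $\ell$ and are not close, but have close parents. Each cube occurs in $O(1)$ blocks. By the Cauchy--Schwarz inequality, the norm of this piece is therefore at most a constant times the largest norm of a block. Pick $(x_0,y_0)$ in a nonempty block. Then $\ell/\theta^2<\lambda\lesssim\ell$, so $k\lambda\ge\theta^{-2}$ and $\sqrt d\,\ell<\theta\lambda$. Thus Lemma \ref{lem:block} applies, and the block lies in $X\times Y$. Consequently,
\[
\|S_k\|+k^{-1}\|D'_k\|\lesssim k^{-1}+\|S_k\|^{1/2}\sum_{\ell\in2^{\mathbb Z}}\min\big\{(\ell/k)^{1/4},(k\ell)^{-1/2}\big\}\lesssim k^{-1}+k^{-1/3}\|S_k\|^{1/2},
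\]
because the terms decay geometrically on both sides of $\ell=k^{-1/3}$. The norm $\|S_k\|$ is finite by \eqref{eq:size} and Schur's test. Hence $\|S_k\|\lesssim k^{-2/3}$, and then $\|D'_k\|\lesssim k^{1/3}$.
\end{proof}

The factor $\|S_k\|^{1/2}$ in Lemma \ref{lem:block} comes from the following form of the bound of \cite{AgHo}.

\begin{lemma}[Local energy]\label{lem:energy}
Let $\phi\in L^2(\Gamma)$ and $w(x):=\int_\Gamma\big(\Im\Phi_k(x-y)\big)\phi(y)\rd s(y)$. For all $p\in\R^d$ and $R>0$,
\[
\int_{B(p,R)}\big(|\nabla w|^2+k^2|w|^2\big)\rd x\lesssim Rk\,\|S_k\|\,\|\phi\|^2.
\]
\end{lemma}

\begin{proof}
Put $Eg(x):=\int_{\Sph}\re^{\ri k\omega\cdot x}g(\omega)\rd\omega$. The Fourier transform of a Gaussian and Schur's test give
\[
\int_{\R^d}\re^{-|x-p|^2/R^2}|Eg|^2\rd x\lesssim R^d\iint\re^{-k^2R^2|\omega-\omega'|^2/4}|g(\omega)||g(\omega')|\rd\omega\rd\omega'\lesssim Rk^{1-d}\|g\|^2_{L^2(\Sph)}.
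\]
By \eqref{eq:plane}, $w=c_dk^{d-2}E\widehat\phi$ and $\partial_jw=\ri c_dk^{d-1}E(\omega_j\widehat\phi)$. The integral in the lemma is therefore $\lesssim Rk^{d-1}\|\widehat\phi\|_{L^2(\Sph)}^2\sim Rk\Im(S_k\phi,\phi)$, by \eqref{eq:ImS}.
\end{proof}

We also need a notation for multipliers of kernels. For a function $b$ on a product set, write $b=O_*(K)$ if
\[
b(x,y)=\sum_{j}f_j(x)g_j(y)\quad\text{with}\quad\sum_j\sup|f_j|\,\sup|g_j|\lesssim K.
\]
The sum may be countable, and vectors are treated componentwise. There are three rules.
\begin{enumerate}
\item[(i)] If an integral operator $T$ has its kernel multiplied by $O_*(K)$, the resulting operator $\sum_jf_jTg_j$ has norm $\lesssim K\|T\|$.
\item[(ii)] $O_*(K)\,O_*(K')=O_*(KK')$, by multiplying out the sums.
\item[(iii)] If $G$ is holomorphic with $|G|\lesssim1$ on $\{|\tau|<1/2\}$, and $b=O_*(\theta)$ with $\theta$ sufficiently small, then $G(b)=G(0)+O_*(\theta)$. This follows by multiplying out each term of the Taylor series, whose $j$th coefficient is $O(2^j)$.
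\end{enumerate}

\begin{proof}[Proof of Lemma \ref{lem:block}]
In this proof $\theta$ is small, and implied constants are independent of $\theta$. Choose $\chi\in C_c^\infty(B(x_0,2\theta\lambda))$ with $0\le\chi\le1$, $\chi=1$ on $B(x_0,\theta\lambda)$, and $|\nabla\chi|\lesssim(\theta\lambda)^{-1}$. The notation $O_*$ refers to $x\in\Gamma\cap B(x_0,2\theta\lambda)$ and $y\in Y$. Set
\[
\nu:=n(x_0),\qquad
\delta:=\begin{cases}(\lambda/k)^{1/2},&k\lambda^3\le1,\\0,&k\lambda^3>1,\end{cases}\qquad
e:=\frac{x_0-y_0+\delta\nu}{\lambda},\qquad a:=\nu\cdot e.
\]
Since $k\lambda\ge\theta^{-2}$, we have $\delta\le\theta\lambda$ and $|e|=1+O(\theta)$. By \eqref{eq:geom},
\begin{equation}\label{eq:a}
a\sim\lambda+\delta/\lambda\sim\max\{\lambda,(k\lambda)^{-1/2}\}.
\end{equation}
For $0\le t\le\delta$, put $z_t:=x-y+t\nu$, and let $T_t:L^2(Y)\to L^2(\Gamma)$ be the operator with kernel $\chi(x)\Phi_k(z_t)$. We shall bound $T_\delta$ and then compare it with $T_0$.

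\medskip
\emph{Step 1: derivatives of the kernel.}
We have
\begin{equation}\label{eq:z}
z_t-\lambda e=(x-x_0)-(y-y_0)+(t-\delta)\nu=O_*(\theta\lambda),
\end{equation}
so $|z_t|^2=\lambda^2(1+O_*(\theta))$. Apply rule (iii) to $G(\tau):=(1+\tau)^{-1/2}\mu\big(k\lambda(1+\tau)^{1/2}\big)$, for which $G(0)=1+O(\theta^2)$. Then \eqref{eq:grad} becomes
\begin{equation}\label{eq:key}
\nabla\Phi_k(z_t)=\ri k\big(1+O_*(\theta)\big)\frac{z_t}{\lambda}\,\Phi_k(z_t),
\end{equation}
where the factor $1+O_*(\theta)$ is a scalar.

The normal component of \eqref{eq:z} obeys a better bound when $t=\delta$. By \eqref{eq:geom},
\[
n(x)\cdot(z_\delta-\lambda e)=n(x)\cdot(x-x_0)-n(y_0)\cdot(y-y_0)-\big(n(x)-n(y_0)\big)\cdot(y-y_0)=O_*(\theta\lambda^2).
\]
Since also $n(x)-\nu=O(\theta\lambda)$ and $\lambda\lesssim a$, it follows that
\begin{equation}\label{eq:normal}
n(x)\cdot e=a\big(1+O(\theta)\big),\qquad n(x)\cdot z_\delta/\lambda=a\big(1+O_*(\theta)\big).
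\end{equation}

\emph{Step 2: Rellich's identity.}
Let $M:=\|T_\delta\|$, which is finite because the kernel is bounded. Take a \emph{real-valued} $\phi\in L^2(Y)$ with $\|\phi\|=1$. Define smooth real functions $v,w$ on $B(x_0,2\theta\lambda)$ by
\[
v(x)+\ri w(x):=\int_Y\Phi_k(x-y+\delta\nu)\phi(y)\rd s(y).
\]
On $\Gamma$ we have $\chi(v+\ri w)=T_\delta\phi$, so $\|\chi v\|,\|\chi w\|\le M$. Differentiate under the integral, use \eqref{eq:z}--\eqref{eq:normal} with rule (i), and take imaginary parts. This gives
\begin{equation}\label{eq:approx}
\|\chi(\nabla w-kve)\|\lesssim\theta kM,\qquad\|\chi(\partial_nw-kav)\|\lesssim\theta kaM.
\end{equation}
Consider the vector field
\[
P:=2(e\cdot\nabla w)\nabla w+\big(k^2w^2-|\nabla w|^2\big)e,\qquad\dv P=2(e\cdot\nabla w)(\Delta w+k^2w)=0.
\]
Each term of $P\cdot n$ contains either $\partial_nw$ or $n\cdot e$, and so carries a factor $a$. More precisely, \eqref{eq:normal}, \eqref{eq:approx}, and $|e|=1+O(\theta)$ give
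\begin{align*}
\int_\Gamma\chi^2\,2(e\cdot\nabla w)\partial_nw\rd s&=2k^2a\|\chi v\|^2+O(\theta k^2aM^2),\\
\int_\Gamma\chi^2\big(k^2w^2-|\nabla w|^2\big)\,n\cdot e\rd s&=k^2a\big(\|\chi w\|^2-\|\chi v\|^2\big)+O(\theta k^2aM^2).
\end{align*}
Add these equations and apply the divergence theorem to $\chi^2P$ in $\Omega$:
\[
k^2a\big(\|T_\delta\phi\|^2+O(\theta M^2)\big)=\int_\Omega\nabla(\chi^2)\cdot P\rd x\lesssim\frac1{\theta\lambda}\int_{B(x_0,2\theta\lambda)}\big(|\nabla w|^2+k^2w^2\big)\rd x\lesssim k\|S_k\|.
\]
The last step holds because $\phi$ is real, so that $w$ is a translate of the function in Lemma \ref{lem:energy}.

Splitting a complex density into real and imaginary parts shows that $M^2$ is at most twice the supremum of $\|T_\delta\phi\|^2$ over real $\phi$ of norm one. Hence $M^2\lesssim\theta M^2+\|S_k\|/(ka)$. We fix $\theta$ small enough to absorb the first term, and obtain
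\begin{equation}\label{eq:Tdelta}
\|T_\delta\|^2\lesssim\|S_k\|/(ka).
\end{equation}

\emph{Step 3: removing the shift.}
We claim that $\|T_0\|\lesssim\|T_\delta\|$. There is nothing to prove unless $k\lambda^3\le1$. By \eqref{eq:geom},
\[
\nu\cdot z_t=\nu\cdot(x-x_0)+\nu\cdot(x_0-y)+t=O_*(\lambda^2+\delta).
\]
The kernel of $\partial_tT_t$ is $\chi(x)\,\nu\cdot\nabla\Phi_k(z_t)$, so \eqref{eq:key} and rule (i) give
\[
\|\partial_tT_t\|\lesssim(k/\lambda)(\lambda^2+\delta)\|T_t\|.
\]
Since $\delta(k/\lambda)(\lambda^2+\delta)=(k\lambda^3)^{1/2}+1\le2$, Gronwall's inequality on $[0,\delta]$ proves the claim.

Finally, $\|1_XS_k1_Y\|\le\|T_0\|$. By \eqref{eq:z} and \eqref{eq:key}, $n(x)\cdot\nabla\Phi_k(z_0)=O_*(k)\Phi_k(z_0)$, and so $\|1_XD'_k1_Y\|\lesssim k\|T_0\|$. The lemma now follows from \eqref{eq:Tdelta} and \eqref{eq:a}.
\end{proof}

\begin{remark}[The regularity needed for Theorem \ref{thm:norm}]
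This section uses only that $\Omega$ is a bounded $C^1$ domain satisfying \eqref{eq:geom}. Theorem \ref{thm:norm} therefore holds for $C^{1,1}$ domains that are uniformly convex in the sense of \eqref{eq:geom}. A $C^{1,1}$ version of the bound on $S_k$ was anticipated in the discussion following \cite[Theorem 2]{GaSm}.
\end{remark}

\section{Proof of Theorem \ref{thm:coer} (coercivity)}\label{sec:coer}

We apply one multiplier identity. The first lemma below supplies the multiplier, and the second controls a lower-order term. Write $\langle x\rangle:=(1+|x|^2)^{1/2}$.

\begin{lemma}[The weight]\label{lem:rho}
There is a convex function $\rho\in C^\infty(\R^d)$ such that $\nabla\rho=n$ on $\Gamma$, $\nabla\rho-\widehat x\to0$ as $|x|\to\infty$, and $|\partial^\gamma\rho|\lesssim\langle x\rangle^{1-|\gamma|}$ for $|\gamma|\le4$.
\end{lemma}

\begin{lemma}[The lower-order term]\label{lem:small}
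There are numbers $\beta_k$, tending to $0$ as $k\to\infty$, such that the potential \eqref{eq:pot} satisfies $\int_{\R^d}\langle x\rangle^{-3}|u|^2\rd x\le\beta_k\|\phi\|^2$ for all $\phi$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:coer} using Lemmas \ref{lem:rho} and \ref{lem:small}]
By density we may take $\phi\in C^\infty(\Gamma)$. With $u$ as in \eqref{eq:pot}, let
\[
W:=\Re\big[(2\nabla\rho\cdot\nabla\overline u+\overline u\,\Delta\rho)\nabla u\big]+\big(k^2|u|^2-|\nabla u|^2\big)\nabla\rho-\tfrac12|u|^2\nabla\Delta\rho.
\]
Off $\Gamma$, the product rule and $\Delta u=-k^2u$ give Morawetz's identity
\begin{equation}\label{eq:mor}
\dv W=2\sum_{i,j}\partial_i\partial_j\rho\;\partial_iu\,\partial_j\overline u-\tfrac12|u|^2\Delta^2\rho.
\end{equation}
By Lemma \ref{lem:rho}, the right-hand side is at least $-C\langle x\rangle^{-3}|u|^2$. We integrate over $\Omega$ and over $B(0,R)\setminus\overline\Omega$, and compute the boundary terms.

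On either side of $\Gamma$,
\[
W\cdot n=|\partial_nu|^2+\Delta\rho\,\Re(\overline u\,\partial_nu)+k^2|u|^2-|\nabla_\Gamma u|^2-\tfrac12|u|^2\partial_n\Delta\rho.
\]
Only the first two terms jump, and \eqref{eq:jump} gives
\[
\int_\Gamma(W^--W^+)\cdot n\rd s=2\Re(D'_k\phi,\phi)+\Re\big((\Delta\rho)S_k\phi,\phi\big).
\]
On $|x|=R$, with $k$ fixed and $R\to\infty$, \eqref{eq:rad} and Lemma \ref{lem:rho} give
\[
W\cdot\widehat x=2k^2|u|^2+o(R^{1-d})=2k\Im(\overline u\,\partial_ru)+o(R^{1-d}).
\]
The field $\Im(\overline u\nabla u)$ is divergence free off $\Gamma$, so
\[
\Im\int_{|x|=R}\overline u\,\partial_ru\rd s=\Im\int_\Gamma\overline u\,(\partial_n^+u-\partial_n^-u)\rd s=\Im(S_k\phi,\phi).
\]
Letting $R\to\infty$ in the integral of \eqref{eq:mor}, and using Lemma \ref{lem:small}, we conclude that
\[
\Re(D'_k\phi,\phi)+k\Im(S_k\phi,\phi)\ge-C\big(\|S_k\|+\beta_k\big)\|\phi\|^2.
\]
Now
\[
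\Re(\opA\phi,\phi)=\tfrac12\|\phi\|^2+\Re(D'_k\phi,\phi)+\eta\Im(S_k\phi,\phi),
\]
and $\Im(S_k\phi,\phi)\ge0$ by \eqref{eq:ImS}. For $\eta\ge k$ we may therefore take $\alpha_k:=\frac12-C(\|S_k\|+\beta_k)$. This tends to $1/2$ by Theorem \ref{thm:norm}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rho}]
The signed distance to $\Gamma$, negative in $\Omega$, is $\sigma(x)=\max_{y\in\Gamma}n(y)\cdot(x-y)$. It is convex, being a maximum of affine functions. It is smooth on $\{\sigma>-2c\}$ for some $c>0$, and $\nabla\sigma=n$ on $\Gamma$. Let $F$ be smooth, convex, and nondecreasing, constant on $(-\infty,-c]$, and equal to the identity on $[0,\infty)$. Then $\rho:=F\circ\sigma$ is smooth and convex, and $\nabla\rho=n$ on $\Gamma$.

Positive curvature makes the Gauss map a diffeomorphism; denote its inverse by $y(\omega)$. Every exterior point has the form $x=\rho(x)\omega+y(\omega)$ with $\omega\in\Sph$. Putting $x=R\xi$ and $p=\rho(x)\omega/R$, we get
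\[
\xi=p+R^{-1}y(p/|p|).
\]
As $R\to\infty$, this map $p\mapsto\xi$ tends to the identity, with all derivatives, on compact subsets of $\R^d\setminus\{0\}$. By the inverse function theorem, $R^{-1}\rho(R\xi)=|p|$ tends to $|\xi|$, with all derivatives, on $1\le|\xi|\le2$. This proves both assertions at infinity.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:small}]
By the Cauchy--Schwarz inequality we may take $\beta_k:=\|J_k\|_{L^2(\Gamma\times\Gamma)}$, where
\[
J_k(y,y'):=\int_{\R^d}\langle x\rangle^{-3}\Phi_k(x-y)\overline{\Phi_k(x-y')}\rd x.
\]
By \eqref{eq:size}, $|J_k|\lesssim k^{d-3}\sup_{y\in\Gamma}\int\langle x\rangle^{-3}|x-y|^{1-d}\rd x\lesssim k^{d-3}$. This settles $d=2$.

For $d=3$, fix $y\ne y'$. The integrand is $\re^{\ri k\psi(x)}$ times an integrable function independent of $k$, where $\psi(x):=|x-y|-|x-y'|$. Since $\nabla\psi\ne0$ off the line through $y$ and $y'$, the push-forward of that function under $\psi$ has a density in $L^1(\R)$. The Riemann--Lebesgue lemma gives $J_k(y,y')\to0$, and dominated convergence gives $\beta_k\to0$.
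\end{proof}

\section{Proof of Theorem \ref{thm:main} (the iteration count)}\label{sec:main}

\begin{lemma}[The extragradient polynomial]\label{lem:poly}
Suppose that $\|\bA\|_2\le L$ and that, for some $\alpha>0$, $\Re(\bA\bv,\bv)_2\ge\alpha\|\bv\|_2^2$ for all $\bv\in\mathbb C^N$. Let $t:=1/(2L)$ and $q(z):=1-tz+t^2z^2$. Then $\|q(\bA)\|_2^2\le1-\alpha/(4L)$.
\end{lemma}

\begin{proof}
Given $\bv$, let $\bw:=\bv-t\bA\bv$ and $\bv':=\bv-t\bA\bw=q(\bA)\bv$. Expanding the squares gives
\[
\|\bv'\|_2^2=\|\bv\|_2^2-2t\Re(\bA\bw,\bw)_2+\|\bv'-\bw\|_2^2-\|\bv-\bw\|_2^2.
\]
Since $\bv'-\bw=t\bA(\bv-\bw)$ and $\|t\bA\|_2\le1/2$, the last two terms have nonpositive sum. Moreover $\|\bw\|_2\ge\|\bv\|_2/2$, so $2t\Re(\bA\bw,\bw)_2\ge\alpha\|\bv\|_2^2/(4L)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Theorem \ref{thm:norm} and $\eta\lesssim k$, we have $\|\opA\|\lesssim k^{1/3}$. By Theorem \ref{thm:coer}, there is $k_0\ge1$ such that $\alpha_k\ge1/4$ for $k\ge k_0$. Since $(\bA\bv,\bw)_2=(\opA v_h,w_h)$, Assumption \ref{ass:basis} shows that Lemma \ref{lem:poly} applies with $\alpha\sim h^{d-1}$ and $L\sim h^{d-1}k^{1/3}$.

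For $m\ge2$, take $p=q^{\lfloor m/2\rfloor}$ in \eqref{eq:gmres}. As $\lfloor m/2\rfloor\ge m/3$,
\[
\|\br_m\|_2\le\Big(1-\frac{\alpha}{4L}\Big)^{m/6}\|\br_0\|_2\le\exp\big(-c\,mk^{-1/3}\big)\|\br_0\|_2,
\]
with $c>0$ independent of $k$, $h$, and $\eta$. Let $C:=\max\{1,1/c\}$. If $m\ge Ck^{1/3}\log(12/\varepsilon)$, then $m\ge2$ and the right-hand side is at most $\varepsilon\|\br_0\|_2$.
\end{proof}

\begin{remark}[Restarting]
Since $q$ has degree two, the same proof gives Theorem \ref{thm:main} for GMRES restarted after every two steps.
\end{remark}

\begin{thebibliography}{99}\small

\bibitem{AgHo} S.~Agmon and L.~H\"ormander. Asymptotic properties of solutions of differential equations with simple characteristics. \emph{J. Analyse Math.} 30 (1976), 1--38.

\bibitem{BGT} B.~Beckermann, S.~A. Goreinov, and E.~E. Tyrtyshnikov. Some remarks on the Elman estimate for GMRES. \emph{SIAM J. Matrix Anal. Appl.} 27 (2006), 772--778.

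\bibitem{CoKr} D.~Colton and R.~Kress. \emph{Inverse Acoustic and Electromagnetic Scattering Theory}. Second edition, Springer, 1998.

\bibitem{Ga} J.~Galkowski. Distribution of resonances in scattering by thin barriers. \emph{Mem. Amer. Math. Soc.} 259 (2019); arXiv:1404.3709.

\bibitem{GMS} J.~Galkowski, E.~H. M\"uller, and E.~A. Spence. Wavenumber-explicit analysis for the Helmholtz $h$-BEM: error estimates and iteration counts for the Dirichlet problem. \emph{Numer. Math.} 142 (2019), 329--357; arXiv:1608.01035.

\bibitem{GaSm} J.~Galkowski and H.~F. Smith. Restriction bounds for the free resolvent and resonances in lossy scattering. \emph{Int. Math. Res. Not.} (2015), 7473--7509; arXiv:1401.6243 (whose numbering we use).

\bibitem{GaSp} J.~Galkowski and E.~A. Spence. Wavenumber-explicit regularity estimates on the acoustic single- and double-layer operators. \emph{Integral Equations Operator Theory} 91 (2019); arXiv:1807.09719.

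\bibitem{HaTa} X.~Han and M.~Tacy, with an appendix by J.~Galkowski. Sharp norm estimates of layer potentials and operators at high frequency. \emph{J. Funct. Anal.} 269 (2015), 2890--2926.

\bibitem{Ko} G.~M. Korpelevich. The extragradient method for finding saddle points and other problems. \emph{Ekonom. i Mat. Metody} 12 (1976), 747--756.

\bibitem{Mo} C.~S. Morawetz. Decay for solutions of the exterior problem for the wave equation. \emph{Comm. Pure Appl. Math.} 28 (1975), 229--264.

\bibitem{MRS} C.~S. Morawetz, J.~V. Ralston, and W.~A. Strauss. Decay of solutions of the wave equation outside nontrapping obstacles. \emph{Comm. Pure Appl. Math.} 30 (1977), 447--508.

\bibitem{DLMF} \emph{NIST Digital Library of Mathematical Functions}. \texttt{https://dlmf.nist.gov}.

\bibitem{Re} F.~Rellich. Darstellung der Eigenwerte von $\Delta u+\lambda u=0$ durch ein Randintegral. \emph{Math. Z.} 46 (1940), 635--636.

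\bibitem{SaSc} Y.~Saad and M.~H. Schultz. GMRES: a generalized minimal residual algorithm for solving nonsymmetric linear systems. \emph{SIAM J. Sci. Statist. Comput.} 7 (1986), 856--869.

\bibitem{SCGS} E.~A. Spence, S.~N. Chandler-Wilde, I.~G. Graham, and V.~P. Smyshlyaev. A new frequency-uniform coercive boundary integral equation for acoustic scattering. \emph{Comm. Pure Appl. Math.} 64 (2011), 1384--1415.

\bibitem{SKS} E.~A. Spence, I.~V. Kamotski, and V.~P. Smyshlyaev. Coercivity of combined boundary integral equations in high-frequency scattering. \emph{Comm. Pure Appl. Math.} 68 (2015), 1587--1639.

\bibitem{Ts} P.~Tseng. On linear convergence of iterative methods for the variational inequality problem. \emph{J. Comput. Appl. Math.} 60 (1995), 237--252.

\bibitem{WDJ} N.~S. Wadia, Y.~Dandi, and M.~I. Jordan. A gentle introduction to gradient-based optimization and variational inequalities for machine learning. arXiv:2309.04877.

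\end{thebibliography}

\end{document}
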